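# The exact value of prior knowledge in iterative sure screening

Claude

*Autonomous unpublished manuscript*

**Abstract** Conditional screening uses predictors known to be active in order to avoid iteration. We determine how much iteration such knowledge can save. Suppose that each of $s$ active predictors is known independently with probability $\rho$, the covariance eigenvalues lie in $[\lambda,\Lambda]$, and the nonzero coefficients are at least $e^{-L}$ in magnitude. In ultrahigh dimension, with memory for $p^{\epsilon}$ of the $p$ predictors, the minimax number of passes needed for sure screening is, up to absolute constants,
$$\min\left\{N,\ \Big(\frac{NL^2}{\lambda}\Big)^{1/3},\ L\Big(\frac{\Lambda}{\lambda}\Big)^{1/2}\right\},\qquad N=\frac{\log(1+\nu s)}{\nu},\quad \nu=\log\frac1{1-\rho}.$$
The lower bound holds at every sample size and with unlimited computation. We also find the corresponding law for iterated conditional screening, up to a factor $\sqrt{\log s}$. Conditioning can be exponentially worse than the best use of the same information: with half of the active predictors known, it can need order $s$ rounds where order $\log s$ is optimal.

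**Keywords** Conditional screening · Hidden variables · Prior knowledge · Minimax lower bound · Ultrahigh-dimensional data

## 1 Introduction

Sure independence screening (Fan and Lv 2008) looks at each predictor once and keeps those most correlated with the response. It misses active predictors whose marginal correlation is cancelled by other predictors. The usual remedy is iteration, and each iteration costs another pass over all the predictors.

Barut et al. (2016) and Hu and Lin (2017) proposed conditioning on predictors identified in earlier studies. Hu and Lin argue that this information can take the place of iteration, and their Example 7 shows performance improving as more active predictors are known. Their theory assumes, however, that conditioning has already made every remaining active predictor visible. It leaves open how much iteration prior knowledge saves without that assumption, and whether conditioning is the right way to use it.

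Existing iteration bounds do not address this question. Wang (2009) proved sure screening for forward regression, and Zhang et al. (2018) did so for iterative sure independence screening. Jain et al. (2014) bounded the iterations of hard thresholding by a restricted condition number times a logarithm. Karmarkar et al. (2026), Ouyang (2026) and Loginov et al. (2026) recently obtained nearly optimal oracle complexities for optimization in $\ell_1$ geometry. Their rates correspond to a cube root of the sparsity when there is no prior knowledge. Work on partially known supports, such as Vaswani and Lu (2010) and Bandeira et al. (2013), concerns recovery conditions and sample size.

We answer both questions when the known predictors are a random sample of the active ones. Prior knowledge replaces $s$ by the effective sparsity $N$ displayed above, and no procedure with limited memory can do better. The optimal procedure treats the known predictors as additional *responses*. Iterated conditioning obeys a different and slower law.

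Several ingredients have precedents. Jin et al. (2014) and He et al. (2019) use the covariance graph for screening, and Ullman and Yannakakis (1991) shorten graph searches with random starting points. Our locality lemma combines the polynomial method of Demko et al. (1984) with the removal of outlying eigenvalues (Axelsson and Lindskog 1986; Spielman and Woo 2009). Our lower bound combines the tridiagonal example familiar from Nesterov (2004) with pointer chasing (Nisan and Wigderson 1993).

Section 2 defines the model and the procedures. Section 3 states the results, and Sect. 4 gives examples. Section 5 discusses the limitations. All proofs are in Sect. 6.

## 2 Screening with partial knowledge of the active set

### 2.1 The model

We observe $n$ independent copies of a centred vector $(X,Y)\in\mathbb R^{p+1}$. Put
$$\Sigma=(\sigma_{ij})=\operatorname{cov}(X),\quad \alpha=\operatorname{cov}(X,Y),\quad \beta=\Sigma^{-1}\alpha,\quad \mathcal A=\{j:\beta_j\ne0\}.$$
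In a linear model, heteroscedastic or not, $\beta$ is the coefficient vector. In a generalized linear model satisfying the linearity condition used by Hu and Lin, it is a nonzero multiple of that vector (Li and Duan 1989).

Throughout,
$$2\le s\le p,\quad 0<\lambda\le\tfrac12,\quad \Lambda\ge2,\quad K\ge3,\quad L\ge2\log(2s/\lambda).$$
Let $\mathcal P$ be the class of distributions satisfying the following two conditions.

**Condition 1** The variances of $Y$ and of every $X_j$ are at most one. Their fourth moments are at most $K$, and $\lambda I\preceq\Sigma\preceq\Lambda I$.

**Condition 2** $|\mathcal A|\le s$, and $|\beta_j|\ge e^{-L}$ for all $j\in\mathcal A$.

No marginal or conditional correlation with $Y$ is assumed to be nonzero. The customary signal strength $n^{-\kappa}$ corresponds to $L=\kappa\log n$.

The known set $\mathcal C$ contains each element of $\mathcal A$ with probability $\rho\in(0,1)$, independently of the other elements and of the data. With $\nu=-\log(1-\rho)$, define
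$$N_\delta=\frac{\log(1+\nu s/\delta)}{\nu},\qquad N=N_1,\qquad H(u)=\min\left\{u,\Big(\frac{uL^2}{\lambda}\Big)^{1/3},L\Big(\frac\Lambda\lambda\Big)^{1/2}\right\}.$$
Then $N\le s$, and $N\to s$ as $\rho\to0$. For $0<\delta\le1$ we have $N_\delta\le N/\delta$.

### 2.2 Passes and memory

A *pass* reads the $p$ columns of the design matrix in their stored order. A procedure has *memory $m$* if, between reading one column and the next, it keeps at most $m$ columns with their indices and $m$ further bits.

The response vector, $\mathcal C$, the columns in $\mathcal C$, random bits and the current position and pass number are always available. Computation is unrestricted. After its last pass the procedure outputs at most $m$ indices.

This model includes every method that repeatedly ranks the predictors by a statistic computed from the candidate, the response and the retained predictors. The statistic may be a correlation, a likelihood or an empirical likelihood ratio.

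### 2.3 Neighbourhood screening

Set
$$\theta=\frac{\lambda^{3/2}e^{-L}}{50s},\qquad D=\frac{\Lambda}{\theta^2},\qquad b=\Big(\frac s\lambda\Big)^{1/2}.$$
Estimate each $\sigma_{ij}$ and $\alpha_j$, when needed, by the median of the means of the relevant products over blocks of $\lceil4K/\theta^2\rceil$ observations.

*Step 1.* In the first pass retain $\mathcal M_1=\mathcal C\cup\{j:|\hat\alpha_j|\ge2\theta\}$.

*Step 2.* In pass $t+1\le T$ retain
$$\mathcal M_{t+1}=\mathcal M_t\cup\{j:|\hat\sigma_{ij}|\ge2\theta\text{ for some }i\in\mathcal M_t\}.$$

*Step 3.* Compute the Dantzig selector (Candès and Tao 2007) on $\mathcal M=\mathcal M_T$:
$$\hat\beta\in\arg\min\big\{\|v\|_1:\ \|\hat\Sigma_{\mathcal M\mathcal M}v-\hat\alpha_{\mathcal M}\|_\infty\le2\theta b\big\}.$$
Output $\hat{\mathcal A}=\{j:|\hat\beta_j|>e^{-L}/2\}$, or the empty set if the program is infeasible.

### 2.4 Iterated conditional screening

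For an index set $\mathcal B$, let $\alpha_j(\mathcal B)$ be the covariance of $Y$ with the residual of $X_j$ after linear regression on $X_{\mathcal B}$. Under the linearity condition, this is the quantity that Hu and Lin test.

Consider sequences $\mathcal C=\mathcal B_0\subset\mathcal B_1\subset\cdots$.

- The sequence is *response-driven* if every $j\in\mathcal B_{t+1}\setminus\mathcal B_t$ has $\alpha_j(\mathcal B)\ne0$ for some $\mathcal B\subset\mathcal B_t$.
- It is *complete* if $\mathcal B_{t+1}$ contains every $j$ with $|\alpha_j(\mathcal B_t)|>\lambda e^{-L}/2$.

The population version of iterated conditional screening at this threshold has both properties. For Gaussian data, every population method that recruits only variables conditionally dependent on $Y$ is response-driven.

## 3 Sure screening properties

Let $G$ be the graph on $\mathcal A$ that joins distinct $i,j$ when $|\sigma_{ij}|\ge3\theta$. Write $B(j,r)$ for its ball of radius $r$ about $j$.

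The upper bound rests on a dichotomy. A ball with few vertices must contain a marginally visible predictor, and a ball with many vertices lies near a known one.

**Lemma 1** *Assume Conditions 1 and 2. Let $u>0$, and let $k\ge2H(u)$ be an integer. If $j\in\mathcal A$ and $|B(j,2k)|\le u$, then $|\alpha_i|\ge3\theta$ for some $i\in B(j,2k)$.*

**Lemma 2** *Fix an integer $r\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $j\in\mathcal A$ with $|B(j,r)|>N_\delta$ is within distance $3r$ of $\mathcal C$ in $G$.*

**Theorem 1** *Let $0<\delta<1/2$ and $T=6\lceil2H(N_\delta)\rceil+1$. Suppose that*
$$n\ge C_0K\,s^2\lambda^{-3}e^{2L}\log(p/\delta),\tag{1}$$
*where $C_0$ is a sufficiently large absolute constant. For every distribution in $\mathcal P$, with probability at least $1-2\delta$, neighbourhood screening gives*
$$\hat{\mathcal A}=\mathcal A\qquad\text{and}\qquad|\mathcal M_T|\le2D^T.$$

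For the lower bounds, an *$(\ell,c)$-chain* is the collection of predictors
$$X_{t,i}=\frac{U_{t-1}-U_t}{\sqrt8}+\sqrt\lambda\,E_{t,i},\qquad 1\le t\le\ell,\quad1\le i\le c,$$
where all the $U_t$ and $E_{t,i}$ are independent standard normal variables. We call $U_0$ its *head* and $\{X_{t,i}:i\le c\}$ its $t$th *layer*.

**Lemma 3** *Let $u\le s$, let $\ell$ be an integer with $1\le\ell\le H(u)/16$, and put $c=\lceil32\lambda\ell^2/L^2\rceil$. Then $\ell c\le u/8$.*

*Suppose that $X$ consists of independent $(\ell,c)$-chains and independent standard normal predictors. Let $Y$ be $q^{-1/2}$ times the sum of the heads of $q$ chains, where $q\ell c\le s$. Then the distribution belongs to $\mathcal P$, and $\mathcal A$ consists exactly of these $q$ chains.*

**Theorem 2** *Let $n$ be arbitrary. For every procedure with*
$$T\le\frac{H(N)}{16}-2\ \text{ passes}\qquad\text{and memory}\qquad 1\le m\le\frac{p}{1000\,s^5\log p},$$
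*there is a Gaussian distribution in $\mathcal P$ under which its output contains $\mathcal A$ with probability less than $1/8$.*

Let $T^*$ be the smallest number of passes with which a procedure of memory $m$ can output a superset of $\mathcal A$ with probability at least $3/4$, uniformly over $\mathcal P$. Taking $\delta=1/8$ and using $H(8N)\le8H(N)$ gives the main result.

**Corollary 1** *Suppose that (1) holds with $\delta=1/8$ and that*
$$2D^{96H(N)+7}\le m\le\frac{p}{1000\,s^5\log p}.\tag{2}$$
*Then*
$$\frac{H(N)}{16}-2<T^*\le96H(N)+7.$$

*Remark 1* Suppose that $s$, $1/\lambda$, $\Lambda$ and $e^L$ are at most polynomial in $n$. Then (2) holds eventually for $m=\lfloor p^\epsilon\rfloor$ and any fixed $\epsilon\in(0,1)$, provided $\{1+H(N)\}\log n=o(\log p)$. For fixed $\rho$, this covers every dimension $\log p=n^\xi$ allowed by (1).

*Remark 2* The procedure actually stores at most $s+D$ balls of radius $T$ in the graph $\{|\sigma_{ij}|\ge\theta\}$ on all predictors. Its memory is therefore polynomial whenever these balls grow polynomially, as for banded designs. The designs in Theorem 2 are permuted block-diagonal with blocks of size at most $s$. On that subclass, Corollary 1 holds with the left side of (2) replaced by $s(s+D)$.

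The last theorem describes what conditioning achieves.

**Theorem 3** *(a) Let $\delta\in(0,1)$ and $\tau=8\rho^{-1}\log(s/\delta)$. For every distribution in $\mathcal P$, with probability at least $1-\delta$, every complete sequence has $\mathcal A\subset\mathcal B_T$ whenever*
$$T>5\min\{H(s),\,L\sqrt{\tau/\lambda}\}.$$

*(b) Let $\rho\le1/2$, and suppose that*
$$\ell=\Big\lfloor\tfrac1{16}\min\{H(s),\,L/\sqrt{\rho\lambda}\}\Big\rfloor\ge1.$$
*There is a Gaussian distribution in $\mathcal P$ under which, with probability at least $1-e^{-\ell/24}$, every response-driven sequence needs at least $\ell/6$ rounds to contain $\mathcal A$.*

## 4 Examples

In these examples $s\to\infty$, $L\asymp\log s$, and (1) and (2) hold.

*Example 1* Let $\rho=1/2$. Then $N\asymp\log s$. Since $\min(N,L)\le H(N)\le N$, we have $T^*\asymp\log s$ for all admissible $\lambda$ and $\Lambda$.

Now take $\lambda=s^{-2}$. Without prior knowledge, order $s$ passes are necessary. By Theorem 3(b), conditional screening still needs order $s$ rounds with half of the active set known. Neighbourhood screening needs order $\log s$.

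*Example 2* Let $\lambda$ be fixed, $\Lambda\ge s$, and $\rho s=s^a$ with $0<a<1$. Apart from logarithms, the worst-case numbers of rounds are as follows.

| Use of the known predictors | Rounds |
|---|---|
| Ignored | $s^{1/3}$ |
| Conditioned on | $s^{\min\{1/3,\,(1-a)/2\}}$ |
| Used optimally | $s^{(1-a)/3}$ |

Conditioning gives no polynomial saving until $s^{1/3}$ active predictors are known. The optimal procedure gains for every $a>0$.

*Example 3* The number $T^*$ stays bounded if and only if $N$ does. This happens exactly when $1-\rho\le s^{-a}$ eventually, for some $a>0$. Thus knowing a fixed fraction of the active set, even 99 percent, never removes the need for a growing number of passes over $\mathcal P$.

## 5 Discussion

Prior knowledge can replace much of the iteration in screening, as Hu and Lin anticipated. Corollary 1 gives the exact rate of exchange. Attaining it requires the correlations between the known predictors and the candidates, including candidates that are conditionally independent of the response.

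The main limitation is memory. For general designs our bound is exponential in the number of passes, and it is uninformative when $\Lambda$ is of order $p$. We have not determined whether the same law can be attained with polynomial memory throughout $\mathcal P$.

The lower bound concerns a fixed storage order. This is no restriction for methods that rank predictors, but it excludes methods that reshuffle the columns and update within a pass. We also do not claim that (1) is optimal in $s$ and $\lambda$.

## 6 Proofs

Since $\beta^{\mathrm T}\Sigma\beta\le\operatorname{var}(Y)\le1$, we have $\|\beta\|_2\le\lambda^{-1/2}$ and $\|\beta\|_1\le b$. Note also that $b\ge1$.

*Proof of Lemma 1* Put $B=B(j,2k)$, and suppose that $|\alpha_i|<3\theta$ throughout $B$. Obtain $S$ from $\Sigma_{BB}$ by setting to zero the off-diagonal entries smaller than $3\theta$ in magnitude. Then
$$\|S-\Sigma_{BB}\|\le3\theta s\le\lambda/2.$$
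Hence the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $S$ lie in $[\lambda/2,2\Lambda]$. Their sum is at most $u$.

We construct a polynomial $Q$ with
$$\deg Q\le2k,\qquad Q(0)=1,\qquad\|Q(S)\|\le2e^{-2L}.\tag{3}$$
If $|B|\le k$, take $Q(x)=\prod_i(1-x/\mu_i)$.

Otherwise $\mu_{k+1}\le\mu:=\min(u/k,2\Lambda)$. A rescaled Chebyshev polynomial $P$ of degree at most $k$ satisfies $P(0)=1$ and
$$|P(x)|\le2\exp\big(-k\sqrt{2\lambda/\mu}\big),\qquad\lambda/2\le x\le\mu.$$
Take $Q(x)=P(x)\prod_{i\le k}(1-x/\mu_i)$. The product vanishes at the first $k$ eigenvalues and lies in $[0,1]$ at the others. Since $2H(u)\le k<u$, either $k\ge2(uL^2/\lambda)^{1/3}$ or $k\ge2L\sqrt{\Lambda/\lambda}$. In both cases $k\sqrt{2\lambda/\mu}\ge2L$, which proves (3).

Let $g(x)=\{1-Q(x)\}/x$ and $v=g(S)e_j$, where $e_j$ is the coordinate vector. As $\deg g\le2k-1$, the vector $v$ is supported on $B(j,2k-1)$. Also $\|g(S)\|\le4/\lambda$, so $\|v\|_1\le4\sqrt s/\lambda$.

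If $i\in B(j,2k-1)$, all its neighbours in $G$ belong to $B$. Comparing $(S\beta_B)_i$ with $\alpha_i=(\Sigma\beta)_i$ gives
$$|(S\beta_B)_i|\le|\alpha_i|+3\theta\|\beta\|_1\le6\theta b.$$
Finally, $\beta_j=e_j^{\mathrm T}Q(S)\beta_B+v^{\mathrm T}S\beta_B$. Therefore
$$|\beta_j|\le2e^{-2L}\lambda^{-1/2}+24\theta s\lambda^{-3/2}\le\Big(\frac12+\frac{24}{50}\Big)e^{-L}<e^{-L},$$
contrary to Condition 2. □

*Proof of Lemma 2* Choose a maximal family of pairwise disjoint balls of radius $r$, each with more than $N_\delta$ vertices. The choice does not depend on $\mathcal C$, and the family has at most $s/N_\delta$ members.

Put $x=\nu s/\delta$. The probability that some member avoids $\mathcal C$ is at most
$$\frac{s}{N_\delta}e^{-\nu N_\delta}=\frac{\delta x}{(1+x)\log(1+x)}\le\delta.$$
By maximality, any $B(j,r)$ with more than $N_\delta$ vertices meets a member of the family. Every vertex of that member is within distance $3r$ of $j$. □

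*Proof of Theorem 1* Each product $X_iX_j$ or $X_jY$ has variance at most $K$. By Chebyshev's inequality, each block mean is within $\theta$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median of $h$ block means fails to be so with probability at most $e^{-h/8}$. Hence (1) and a union bound show that all the estimates are accurate to $\theta$ with probability at least $1-\delta$.

Work on this event and on the event of Lemma 2, with $r=2\lceil2H(N_\delta)\rceil$. Step 1 retains every $i$ with $|\alpha_i|\ge3\theta$, and Step 2 follows every edge of $G$.

Let $j\in\mathcal A$. If $|B(j,r)|\le N_\delta$, Lemma 1 gives $j\in\mathcal M_{r+1}$. Otherwise Lemma 2 gives $j\in\mathcal M_{3r+1}$. As $T=3r+1$, we have $\mathcal A\subset\mathcal M_T$.

Every covariance that passes a threshold has true magnitude at least $\theta$. Moreover,
$$\|\alpha\|_2^2=\beta^{\mathrm T}\Sigma^2\beta\le\Lambda,\qquad\sum_j\sigma_{ij}^2\le\Lambda\sigma_{ii}\le\Lambda,\qquad\sigma_{ii}\ge\theta.$$
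It follows that $|\mathcal M_1|\le s+D\le2D$ and $|\mathcal M_{t+1}|\le D|\mathcal M_t|$. This proves the size bound.

For Step 3, restrict all vectors and matrices to $\mathcal M_T$. The vector $\beta$ is feasible because $\theta(b+1)\le2\theta b$. Thus $\|\hat\beta\|_1\le\|\beta\|_1$, and $d=\hat\beta-\beta$ satisfies $\|d\|_1\le2\sqrt s\|d\|_2$. Also
$$\|\Sigma d\|_\infty=\|\Sigma\hat\beta-\alpha\|_\infty\le2\theta b+\theta(b+1)\le4\theta b.$$
From $\lambda\|d\|_2^2\le\|d\|_1\|\Sigma d\|_\infty$ we obtain
$$\|d\|_2\le8\theta s\lambda^{-3/2}<e^{-L}/2.$$
Hence $\hat{\mathcal A}=\mathcal A$. □

*Proof of Lemma 3* The three terms in $H(u)$ give
$$\ell c\le\ell+\frac{32\lambda\ell^3}{L^2}\le\frac u{16}+\frac u{128}\le\frac u8,\qquad c\le1+\frac\Lambda8.$$
A chain has covariance $\lambda I+\frac18\Delta\otimes J$. Here $\Delta$ is tridiagonal with diagonal entries $2$ and adjacent entries $-1$, and $J$ is the $c\times c$ matrix of ones. Its eigenvalues lie in $[\lambda,\lambda+c/2]\subset[\lambda,\Lambda]$. All variables are Gaussian with variance at most one, so Condition 1 holds.

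By symmetry, the regression of $U_0$ on its chain gives the same coefficient $w_t/c$ to each predictor in layer $t$. The normal equations are
$$w_{t-1}+w_{t+1}=(2+8\lambda/c)w_t,\qquad w_0=\sqrt8,\quad w_{\ell+1}=0.$$
Their solution is
$$w_t=\sqrt8\,\frac{\sinh\{(\ell+1-t)\phi\}}{\sinh\{(\ell+1)\phi\}},\qquad\cosh\phi=1+\frac{4\lambda}c.$$
We have $\phi\le\sqrt{8\lambda/c}\le L/(2\ell)$ and $\sinh\{(\ell+1)\phi\}\le(\ell+1)e^{\ell\phi}\sinh\phi$. Therefore $w_t\ge e^{-L/2}/\ell$ for $1\le t\le\ell$.

By independence, $\beta$ vanishes outside the $q$ chosen chains. On those chains its entries are
$$\frac{w_t}{c\sqrt q}\ge\frac{e^{-L/2}}s\ge e^{-L}.\qquad\square$$

*Proof of Theorem 2* We bound the average success probability over a random design. Put $\ell=\lfloor H(N)/16\rfloor\ge T+2$, take $c$ from Lemma 3, and set
$$q=\lfloor s/(\ell c)\rfloor\ge7s/N,\qquad M=\lfloor p/s\rfloor\ge p/(2s).$$

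*Step 1: the design.* Construct $q$ independent systems. In each system draw independent uniform permutations $\pi_1,\ldots,\pi_\ell$ of $\{1,\ldots,M\}$, and define
$$X_{t,a,i}=\frac{U_{t-1,a}-U_{t,\pi_t(a)}}{\sqrt8}+\sqrt\lambda\,E_{t,a,i},\qquad t\le\ell,\ a\le M,\ i\le c.$$
All the $U$'s and $E$'s are independent standard normal variables. Store the systems one after another, each in decreasing order of $t$. Fill the remaining columns with independent standard normal predictors.

Let $Y$ be $q^{-1/2}$ times the sum over systems of $U_{0,1}$. Given the permutations, each system consists of $M$ independent chains, so Lemma 3 applies. The active indices in a system are
$$(t,z_{t-1},i),\qquad\text{where }z_0=1,\quad z_t=\pi_t(z_{t-1}).$$

*Step 2: a system with no known predictor.* Generate $\mathcal C$ by marking each pair $(t,i)$ in each system independently with probability $\rho$. The marks are independent of the permutations.

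A given system is unmarked with probability $e^{-\nu\ell c}\ge(1+\nu s)^{-1/8}$. The inequality $\log(1+x)\le x/\sqrt{1+x}$ gives $q\ge7\sqrt{1+\nu s}$. Hence an unmarked system exists with probability at least $1-e^{-7}$.

Condition on the marks and choose an unmarked system. Condition also on the permutations of the other systems, the $n$ observations of every $U$ and $E$, and the procedure's random bits. The response, $\mathcal C$ and the known columns are now fixed. Only the independent uniform permutations of the chosen system remain random.

*Step 3: a communication protocol.* Give $\pi_t$ to player $t$, who can then generate the columns with first index $t$. In each pass the players simulate the procedure in the order $\ell,\ldots,1$. Each publishes the resulting memory state. Players $\ell$ and $1$ also process the fixed columns before and after the system. After pass $r$, player $r$ additionally publishes $z_r$.

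A stored column is determined by its index and at most one permutation value. A memory state therefore has at most $2^m(p^2+1)^m\le p^{4m}$ possible values. The whole public record has entropy at most
$$I=5m\ell^2\log p.$$
Each message depends only on the speaker's permutation and the earlier record. Thus the permutations remain independent given the record, and the conditional law of a permutation changes only when its owner speaks.

*Step 4: an entropy inequality.* Carlen et al. (2006) proved that, for a uniform permutation $\pi$ and nonnegative functions $f_a$,
$$\mathbb E\prod_{a=1}^Mf_a(\pi(a))\le\prod_{a=1}^M\Big\{\frac1M\sum_{x=1}^Mf_a(x)^2\Big\}^{1/2}.$$
Let $P$ be any law on permutations, with marginals $P_a$. Write $\mathrm{KL}$ for relative entropy with respect to the appropriate uniform law. Apply the inequality with $f_a=\sqrt{MP_a}$, and use $\mathrm{KL}(P)\ge\mathbb E_P\psi-\log\mathbb E e^\psi$ with $\psi=\sum_a\log f_a(\pi(a))$. This gives
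$$\sum_a\mathrm{KL}(P_a)\le2\,\mathrm{KL}(P).\tag{4}$$

*Step 5: one step along the chain per pass.* Let $F_r$ be the record after pass $r$, including $z_r$, and let $F_0$ be empty. Let $\eta_r$ be the expected total variation distance from uniformity of the law of $z_r$ given $F_{r-1}$. Then $\eta_1=0$.

For $1\le r\le T$, let $F'$ be the record just after player $r+1$ speaks in pass $r$. Let $d(a)\in[0,1]$ be the distance from uniformity of the law of $\pi_{r+1}(a)$ given $F'$.

Player $r+1$ is silent between $F'$ and $F_r$, so $\eta_{r+1}=\mathbb E\,d(z_r)$. Player $r$ is silent between $F_{r-1}$ and $F'$, so $z_r$ has the same law given either record. Consequently
$$\eta_{r+1}\le\eta_r+\mathbb E\,\frac1M\sum_ad(a)\le\eta_r+\sqrt{I/M}.$$
The last step uses Pinsker's and Jensen's inequalities, (4), and the fact that the mutual information of $\pi_{r+1}$ and $F'$ is at most $I$.

The output is determined by $F_T$ and has at most $m$ elements. To succeed it must contain $(T+2,z_{T+1},1)$. Including the exceptional event in Step 2, the average success probability is at most
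$$e^{-7}+\frac mM+T\sqrt{\frac IM}\le e^{-7}+\frac{2sm}p+\Big(\frac{10ms^5\log p}p\Big)^{1/2}<\frac18.$$
Some fixed choice of the permutations therefore has success probability below $1/8$. □

*Proof of Theorem 3* (a) We first use a standard argument for Nyström approximation (compare Bach 2013) to show that, with probability at least $1-\delta$,
$$\|\Sigma_{\mathcal A\mid\mathcal C}\|\le\tau.\tag{5}$$
Here $\Sigma_{\mathcal A\mid\mathcal C}$ is the covariance of the residuals of $X_{\mathcal A}$ after linear regression on $X_{\mathcal C}$.

Let $x_j$ be the columns of $\Sigma_{\mathcal A\mathcal A}^{1/2}$, and put $Z=(\Sigma_{\mathcal A\mathcal A}+\tau I)^{-1/2}$. The matrix
$$\sum_{j\in\mathcal C}Zx_jx_j^{\mathrm T}Z+\rho\tau Z^2$$
has expectation $\rho I$. After its deterministic term is split into small pieces, it is a sum of independent positive semidefinite matrices of norm at most $1/\tau$.

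For such a sum, the matrix Chernoff inequality (Tropp 2012, Theorem 1.1) bounds the probability of an eigenvalue below $\rho/2$ by $se^{-\rho\tau/8}=\delta$. Outside that event,
$$\sum_{j\in\mathcal C}x_jx_j^{\mathrm T}+\rho\tau I\succeq\frac\rho2(\Sigma_{\mathcal A\mathcal A}+\tau I).$$
A unit vector $v$ orthogonal to all $x_j$, $j\in\mathcal C$, therefore has $\sum_{j\in\mathcal A}(v^{\mathrm T}x_j)^2\le\tau$. This is (5).

Now suppose that a complete sequence has $\mathcal A\not\subset\mathcal B_T$. Let $r_t$ be the residual of $X^{\mathrm T}\beta$ after linear regression on $X_{\mathcal B_t}$. Define
$$R_t=\mathbb Er_t^2,\qquad W_t=\lambda\|\beta_{\mathcal A\setminus\mathcal B_t}\|_2^2,\qquad V_t=\mathcal A\cap(\mathcal B_{t+1}\setminus\mathcal B_t).$$
Condition 1 gives $W_t\le R_t$. Also
$$R_t=\sum_{j\in\mathcal A\setminus\mathcal B_t}\beta_j\alpha_j(\mathcal B_t).$$
By completeness, the indices outside $\mathcal B_{t+1}$ contribute at most $W_t/2$. Since $r_{t+1}$ is uncorrelated with $X_{V_t}$,
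$$R_t/2\le\mathbb E\{X_{V_t}^{\mathrm T}\beta_{V_t}(r_t-r_{t+1})\}.$$
In particular $V_t\ne\emptyset$ for $t<T$, so $T\le s$.

Put $\mu_t=\min(|V_t|,\Lambda,\tau)$. The difference $r_t-r_{t+1}$ is uncorrelated with $X_{\mathcal C}$ and has variance $R_t-R_{t+1}$. Cauchy–Schwarz, Condition 1 and (5) give
$$\frac{R_t^2}4\le\frac{\mu_t}\lambda(W_t-W_{t+1})(R_t-R_{t+1}).$$
For $\Phi_t=R_t+W_t\le2R_t$, the arithmetic–geometric mean inequality now yields
$$\Phi_t-\Phi_{t+1}\ge\tfrac12\Phi_t\sqrt{\lambda/\mu_t}.$$
As $\Phi_0\le2$ and $\Phi_T\ge2\lambda e^{-2L}$,
$$\sum_{t<T}\sqrt{\lambda/\mu_t}\le4L+2\log(1/\lambda)\le5L.$$
Hence $T\le5L\sqrt{\min(\Lambda,\tau)/\lambda}$. Since $\sum_t\mu_t\le s$, Jensen's inequality also gives $T^3\le25sL^2/\lambda$. These bounds and $T\le s$ prove (a).

(b) Apply Lemma 3 with $u=s$ and $q=1$, using one chain and otherwise independent predictors. Here $c\le1+1/(8\rho)$. The layers therefore avoid $\mathcal C$ independently, each with probability
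$$(1-\rho)^c\ge\tfrac12e^{-1/4}>\tfrac13.$$
By Chernoff's inequality, at least $\ell/6$ layers do so with probability at least $1-e^{-\ell/24}$. Call these layers $t_1<t_2<\cdots$.

If $\mathcal B$ avoids layer $t$, then $\alpha_j(\mathcal B)=0$ for every $j$ in a later layer. Indeed, the later layers are jointly independent of $Y$, the earlier layers and the predictors outside the chain.

By induction, a response-driven $\mathcal B_r$ avoids the layers $t_{r+1},t_{r+2},\ldots$. All these layers are active, so at least $\ell/6$ rounds are needed. □
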